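# Altitude Training Revisited: The Exact Exponent for Single-Layer Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager, Fithian, Wang and Liang showed that, in a Poisson topic model with $d$ words, $n$ training documents and document length $\lambda$, the empirical risk minimizer trained with dropout rate $\delta$ has excess risk at most about $(d/n)^{1/(2(1-\delta))}+\lambda^{-1/2}$. We determine the exact worst-case exponent of $d/n$ for this estimator. It is $1/(1-\delta)^2$ for small vocabularies and $1/(1-\delta)$ for large ones, with an explicit transition at $d\asymp\log n$. The slowdown is caused by label noise: when topics determine labels, the exponent is at least $1/(1-\delta)^2$ in every dimension. We also reduce the additive term to $\lambda^{-1/(2(1-\delta))}$, up to logarithms, under the original assumptions, and to $e^{-c\lambda}$ when the topics are separated by a constant margin.

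## 1 Introduction

Dropout [1] regularizes a classifier by deleting parts of its input during training. For linear document classifiers, Wager, Fithian, Wang and Liang [2] explained its success by an effect they named *altitude training*. A rule that is fairly accurate on thinned documents must be far more accurate on complete ones, so a generalization bound for the thinned problem improves by a power at test time.

This paper asks how fast the dropout estimator really converges. The answer involves a second effect, which acts during training. The dropout objective averages over all thinnings of each document, and so it can detect error probabilities far below $1/n$. The gains from the two effects multiply, unless the classifier has enough freedom to fit mislabeled documents.

**Main Result.** Write $t=1-\delta$ for the probability that a word is kept. Let $\eta$ and $\tilde\eta$ be the excess risks of the zero-one dropout empirical risk minimizer (ERM) on complete and on thinned documents. Theorem 2 and Corollary 3 of [2] state, with tildes hiding logarithms, that

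$$\eta=\widetilde O\big(\tilde\eta^{1/t}+\lambda^{-1/2}\big),\qquad \eta=\widetilde O_P\big((d/n)^{1/(2t)}+\lambda^{-1/2}\big).\tag{1}$$

For the same estimator, under the same assumptions, we prove for every $\epsilon>0$ that

$$\eta=\widetilde O\big(\tilde\eta^{1/t}+\lambda^{-1/(2t)}\big),\qquad \eta=\widetilde O_P\big((d/n)^{\gamma-\epsilon}+\lambda^{-1/(2t)}\big).\tag{2}$$

Here $\gamma\in[1/t,\,1/t^2]$ is an explicit function of the limit of $d/\log n$. A matching lower bound shows that $\gamma$ cannot be increased, from constant $d$ up to $d=n^{1-\epsilon_0}$ for any fixed $\epsilon_0>0$. At $\delta=1/2$, ignoring logarithms and $\epsilon$, the results compare as follows.

| Setting | Bound in [2] | This paper |
|---|---|---|
| Any $d$ | $d/n+\lambda^{-1/2}$ | $(d/n)^2+\lambda^{-1}$ |
| $d=o(\log n)$ | same | $(d/n)^4+\lambda^{-1}$ |
| Any $d$, no label noise | same | $(d/n)^4+\lambda^{-1}$ |
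| No label noise, separated topics | same | $e^{-cn/d}+e^{-c\lambda}$ |

Our bounds hold even against an oracle that observes the topic, so they also cover the bias of dropout.

**Other perspectives on dropout.** Wager, Fithian and Liang [3] extend thinning to Lévy processes and study the Bayes boundary and the limit of strong thinning. Jain et al. [4] obtain rates near $1/n$ for generalized linear models, measured in the dropout risk. Other analyses treat dropout as a regularizer [5, 6] or use PAC-Bayes bounds [7]. We know of no published sharpening of (1). Standard localization [8, 9], combined with (1), would give $(d/n)^{1/t}+\lambda^{-1/2}$, and we regard that as the real benchmark. Relative to it, our contributions are the exponents above $1/t$, the smaller additive term and the lower bounds.

Rates faster than $1/n$ are known for plug-in rules and convex surrogates under margin conditions on $\mathbb P[y=1\mid x]$ [10, 11, 12]. Here they come from thinning. Our tail estimates use exponential tilting in the manner of Bahadur and Ranga Rao [13]. Lemmas 8 and 12 are Poisson halfspace versions of Gaussian hypercontractivity [14] and its reverse form [15]. The threshold behind $1/t^2$ parallels the breakdown of the law of large numbers for sums of random exponentials [16].

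## 2 Dropout Training for Poisson Topic Models

We work in the setting of [2].

**Binomial Dropout.** A document is a count vector $x\in\{0,1,\dots\}^d$ with a label $y\in\{0,1\}$. Given $x$, its thinning $\tilde x$ has independent coordinates $\tilde x_j\sim\mathrm{Binom}(x_j,t)$, where $t=1-\delta\in(0,1)$. Let $h_w(x)=\mathbb I\{w\cdot x>0\}$. From $n$ independent examples, the dropout ERM over a set $\mathcal W\subset\mathbb R^d\setminus\{0\}$ is any

$$\hat w\in\arg\min_{w\in\mathcal W}\ \sum_{i=1}^n\mathbb P\big[h_w(\tilde x^{(i)})\ne y^{(i)}\mid x^{(i)},y^{(i)}\big].$$

The objective takes finitely many values, so a minimizer exists.

**The Generative Model.** Each example has a latent topic $\tau$. Given $\tau$, the counts $x_j\sim\mathrm{Poisson}(\lambda^{(\tau)}_j)$ are independent of each other and of $y$. Consequently $\tilde x_j$ and $x_j-\tilde x_j$ are conditionally independent Poisson variables with means $t\lambda_j^{(\tau)}$ and $\delta\lambda_j^{(\tau)}$. We write $\lambda=\min_\tau\|\lambda^{(\tau)}\|_1$, and $y^*_\tau$ for the more probable label under $\tau$.

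**Conventions.** Asymptotic statements concern sequences of problems with

$$L=\log(n/d)\to\infty .$$

The rate $\delta$ and the parameters $\alpha,p_{\min}$ of Assumption 2 below are fixed, and everything else may vary with $n$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ and $O_P$ depend only on these three parameters, and on $\epsilon$ where it appears.

## 3 Altitude Training: An Exact Link Between the Two Measures

For a fixed topic, define

$$\varepsilon_\tau(w)=\mathbb P[h_w(x)\ne y^*_\tau\mid\tau],\qquad \tilde\varepsilon_\tau(w)=\mathbb P[h_w(\tilde x)\ne y^*_\tau\mid\tau].$$

Call $w\neq0$ *$\ell$-balanced* for $\tau$ if $\sum_j\lambda_j^{(\tau)}w_j^2\ge\ell\|w\|_\infty^2$. The number $\ell$ acts as an effective document length. The two error rates are linked by the function

$$\varphi(u)=u^{1/t}\big(1+\log_+(1/u)\big)^{\delta/(2t)},\qquad\varphi(0)=0.$$

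The derivative of $\log\varphi$ with respect to $\log u$ lies in $[1,1/t]$. Hence $\varphi$ is increasing, $\varphi(u)\le u$ on $[0,1]$, and $\varphi(Ku)\le K^{1/t}\varphi(u)$ for $K\ge1$.

**Theorem 1.** *If $w$ is $\ell$-balanced for $\tau$, then, with constants depending only on $\delta$,*

$$\varepsilon_\tau(w)+e^{-c\ell}\ \asymp\ \varphi\big(\tilde\varepsilon_\tau(w)\big)+e^{-c\ell}.$$

Theorem 1 of [2] is the upper bound with remainder $\ell^{-1/2}$. Some exponential remainder is necessary. Take $w=(-1,1)$, word rates $(\ell,e^{-\ell})$ and $y^*_\tau=0$. Then $\varepsilon_\tau\ge e^{-2\ell-1}$ and $\tilde\varepsilon_\tau\le2e^{-(1+t)\ell}$, so $\varphi(\tilde\varepsilon_\tau)=o(\varepsilon_\tau)$ as $\ell\to\infty$.

Because Theorem 1 is two-sided, any further gain in the exponent has to come from the analysis of training.

## 4 A Sharp Generalization Bound for Dropout

We keep the first two assumptions of [2] and replace the third by a term in the bound.

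**Assumption 1: balanced weights.** Every $w\in\mathcal W$ is $\ell$-balanced for every topic. The well-balanced class of [2], with constant $\kappa$, satisfies this with $\ell=\lambda/\kappa$.

**Assumption 2: discrete topics.** Every topic has $\mathbb P[\tau]\ge p_{\min}>0$ and $|\mathbb P[y=1\mid\tau]-\frac12|\ge\alpha>0$.

**The approximation error.** We measure risk from the oracle level $\mathrm{Err}_{\min}=\mathbb P[y\ne y^*_\tau]$:

$$\Delta(w)=\mathbb P[h_w(x)\ne y]-\mathrm{Err}_{\min},\qquad\tilde\Delta(w)=\mathbb P[h_w(\tilde x)\ne y]-\mathrm{Err}_{\min},\qquad A=\inf_{\mathcal W}\tilde\Delta .$$

With $b_\tau=\mathbb P[\tau]\,|2\mathbb P[y=1\mid\tau]-1|\ge2\alpha p_{\min}$, conditional independence gives

$$\Delta=\sum_\tau b_\tau\varepsilon_\tau\asymp\max_\tau\varepsilon_\tau,\qquad\tilde\Delta=\sum_\tau b_\tau\tilde\varepsilon_\tau\asymp\max_\tau\tilde\varepsilon_\tau.\tag{3}$$

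If $w^*$ minimizes $\tilde\Delta$ over $\mathcal W$, the quantities in (1) are $\eta=\Delta(\hat w)-\Delta(w^*)\le\Delta(\hat w)$ and $\tilde\eta=\tilde\Delta(\hat w)-A$. Assumption 3 of [2] says that $A=O(\lambda^{-1/2})$.

Often $A$ is much smaller. Call the topics *separated* if, for a fixed $\rho>0$, some $w\in\mathcal W$ satisfies $(2y^*_\tau-1)\,w\cdot\lambda^{(\tau)}\ge\rho\|w\|_\infty\|\lambda^{(\tau)}\|_1$ for all $\tau$. In that case $A\le e^{-t\rho^2\ell/4}$, by Lemma 6(iii).

**The exponent.** For $\beta\in(0,\infty)$, let $r=r(\beta)>\sqrt\beta$ solve

$$J_\beta(r):=r^2-\beta-\beta\log(r^2/\beta)=1,$$

and put $r(0)=1$ and $r(\infty)=\infty$. When $d\sim2\beta\log n$, the largest norm among $n$ standard Gaussian vectors in $\mathbb R^d$ is about $r\sqrt{2\log n}$. Define

$$\gamma(\beta)=\begin{cases}t^{-2}\Big(r-\sqrt{\delta(r^2-1)}\Big)^2&\text{if } r^2<1/t,\\[2pt] 1/t&\text{if } r^2\ge1/t.\end{cases}\tag{4}$$

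This function decreases continuously from $\gamma(0)=1/t^2$ to $1/t$. It reaches $1/t$ at the value $\beta_c$ for which $r^2=1/t$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every $w\in\mathcal W$ satisfies $\Delta(w)+e^{-c\ell}\asymp\varphi(\tilde\Delta(w))+e^{-c\ell}$. In particular,*
$$\eta\le C\big(\varphi(\tilde\eta)+\varphi(A)+e^{-c\ell}\big).$$

*(b) In every dimension,*
$$\Delta(\hat w)=O_P\big(\varphi(dL/n)+\varphi(A)+e^{-c\ell}\big).$$

*(c) If $d/(2\log n)\to\beta\in[0,\infty]$ and $\ell/L\to\infty$, then for every $\epsilon>0$,*
$$\Delta(\hat w)=O_P\big((d/n)^{\gamma(\beta)-\epsilon}+\varphi(A)\big).$$

In the original setting, the condition on $\ell/L$ can be dropped.

**Corollary 3.** *Under Assumptions 1–3 of [2], with $\kappa$ fixed and $d/(2\log n)\to\beta$, both bounds in (2) hold with $\gamma=\gamma(\beta)$. The constants may depend on those in the assumptions.*

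**A Heuristic for Theorem 2.** This paragraph is only intuition; the proof is in the appendix. Suppose that a document's standardized score is $\mu+Z$, with $Z$ standard Gaussian. Its loss, averaged over thinnings, is about $\Phi(-\sqrt{t/\delta}\,(\mu+Z))$. The mean of this loss is $\Phi(-\sqrt t\mu)$, and it comes mostly from documents with $Z\approx-t\mu$. These documents are classified correctly, and they are far more common than mistakes. The sample contains many of them as long as $t\mu<\sqrt{2\log n}$. Training therefore pushes $\mu$ up to $\sqrt{2\log n}/t$, where the test error $\Phi(-\mu)$ is about $n^{-1/t^2}$.

## 5 The Cost of Label Noise

As $d$ grows, the ERM can lower its objective by turning toward mislabeled documents, and this gain hides the very small losses just described. Two topics suffice to show that (4) accounts for this exactly.

Let $\mathcal M(d,\Lambda)$ be the model with two equally likely topics and

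$$\lambda^{(1)}=\Lambda\mathbf 1,\quad\mathbb P[y=1\mid\tau=1]=\tfrac34,\qquad\lambda^{(0)}=\Lambda(\mathbf 1+e_1),\quad\mathbb P[y=1\mid\tau=0]=0.$$

Take $\mathcal W=\mathbb R^d\setminus\{0\}$. Assumption 1 holds with $\ell=\Lambda$ (in the notation of [2], $\kappa=d+1$), and Assumption 2 holds with $\alpha=1/4$ and $p_{\min}=1/2$. Lemma 6(iii), applied to $w=3e_2-2e_1$, gives $A\le e^{-t\Lambda/68}$.

**Theorem 4.** *Fix $\epsilon,\epsilon_0>0$, and let $4\le d\le n^{1-\epsilon_0}$ with $d/(2\log n)\to\beta\in[0,\infty]$. There are $d'_n\le d$ and $\Lambda_n$ such that, in $\mathcal M(d'_n,\Lambda)$ with any $\Lambda\ge\Lambda_n$, with probability tending to one every dropout ERM satisfies*
$$\Delta(\hat w)\ge(d/n)^{\gamma(\beta)+\epsilon}.$$

Here $\Delta(w^*)\le Ce^{-c\Lambda}$ by Theorem 2(a), so the same exponent bounds $\eta$ from below. Longer documents do not help.

Without label noise, the dependence on $\beta$ disappears.

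**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $y=y^*_\tau$ almost surely. Let $\epsilon\in(0,1)$.*

*(a) If $\ell/L\to\infty$, then $\Delta(\hat w)=O_P\big((d/n)^{1/t^2-\epsilon}+\varphi(A)\big)$.*

*(b) With no condition on $\ell$, $\Delta(\hat w)=O_P\big(e^{-cn/d}+e^{-c\ell}+A^{(1-\epsilon)\delta/t}\big)$.*

For separated topics, part (b) gives an error that is exponentially small in $\min\{n/d,\ell\}$.

## 6 Discussion

**Scope.** Like [2], we analyze exact minimization of the zero-one loss at a fixed dropout rate, and our constants deteriorate as $\delta\to1$. Theorem 4 concerns this estimator and is not a minimax bound. We do not claim that Theorem 5 is sharp. The transition occurs at small vocabularies: $\beta_c\approx0.37$ when $\delta=1/2$. For realistic vocabularies, the relevant statements are therefore the exact exponent $1/t$ with noisy labels and the faster rates with clean ones.

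**Conclusion.** Dropout can multiply the convergence exponent by $1/(1-\delta)$ twice: once because test documents are longer than thinned ones, and once because averaging over thinnings reveals mistakes too rare to occur in the sample. In the worst case, label noise in high dimension removes the second factor. It remains open whether logistic regression with dropout behaves in the same way.

## References

[1] G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

[2] S. Wager, W. Fithian, S. Wang, P. Liang. Altitude training: Strong bounds for single-layer dropout. *NIPS*, 2014. arXiv:1407.3289.

[3] S. Wager, W. Fithian, P. Liang. Data augmentation via Lévy processes. arXiv:1603.06340, 2016.

[4] P. Jain, V. Kulkarni, A. Thakurta, O. Williams. To drop or not to drop: Robustness, consistency and differential privacy properties of dropout. arXiv:1503.02031, 2015.

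[5] S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.

[6] D. Helmbold, P. Long. On the inductive bias of dropout. arXiv:1412.4736, 2014.

[7] D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

[8] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[9] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[10] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[11] V. Koltchinskii, O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.

[12] V. Cabannes, S. Vigogna. A case of exponential convergence rates for SVM. arXiv:2205.10055, 2022.

[13] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[14] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

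[15] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[16] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 2005.

[17] V. Korolev, I. Shevtsova. An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. arXiv:0912.2795, 2009.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

## A Technical Results

Whenever one topic is fixed, we write $\nu=\lambda^{(\tau)}$ and rescale $w$, changing its sign if $y^*_\tau=0$, so that

$$\sum_j\nu_jw_j^2=1,\qquad\|w\|_\infty\le\ell^{-1/2},\qquad\mu:=\nu\cdot w .$$

A mistake is then either $\{w\cdot x\le0\}$ or $\{w\cdot x<0\}$, and all estimates below cover both.

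We use two facts about independent $x_j\sim\mathrm{Poisson}(\nu_j)$. First, by Taylor's theorem,

$$\log\mathbb Ee^{v\cdot x}=\sum_j\nu_j(e^{v_j}-1)\le v\cdot\nu+\tfrac12e^{\|v\|_\infty}\sum_j\nu_jv_j^2.\tag{5}$$

Second, if $v\cdot x$ has variance $\sigma^2$, its distribution function is uniformly within $4\|v\|_\infty/\sigma$ of the Gaussian one with the same mean and variance. This is the Berry–Esseen bound for Poisson sums ([2, Lemma 5]; see also [17]).

### A.1 The Link Between the Two Measures

Write $p_1=\varepsilon_\tau(w)$ and $p_t=\tilde\varepsilon_\tau(w)$, so that $p_s$ is the mistake probability under the rates $s\nu$.

**Lemma 6.** *There are $c_0\in(0,1/20]$ and $\ell_0$, depending only on $\delta$, such that the following hold for $s\in\{t,1\}$.*

*(i) If $\mu\le1$ and $\ell\ge\ell_0$, then $p_s\ge1/10$.*

*(ii) If $1\le\mu\le c_0\sqrt\ell$, then $p_s\le e^{-sI}$ and $p_s\asymp e^{-sI}/\mu$, where $I$ does not depend on $s$ and $|\log(2I/\mu^2)|\le2\mu/\sqrt\ell$.*

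*(iii) If $\mu\ge\rho\sqrt\ell$ with $0<\rho\le1$, then $p_s\le e^{-s\rho^2\ell/4}$.*

*Proof.* In (i), Berry–Esseen gives $p_s\ge\Phi(-1)-4/\sqrt{t\ell}$. Part (iii) is Markov's inequality and (5) with $v=-\frac12\rho\sqrt\ell\,w$.

For (ii), let $\psi(\theta)=\sum_j\nu_j(e^{-\theta w_j}-1)$ and $\xi=2\mu/\sqrt\ell\le1/10$. We have $\psi(0)=0$, $\psi'(0)=-\mu$, and $e^{-\xi}\le\psi''\le e^\xi$ on $[0,2\mu]$. So $\psi$ is minimized at some $\theta\in[e^{-\xi}\mu,e^\xi\mu]$, and $I=-\psi(\theta)$ lies between $e^{-\xi}\mu^2/2$ and $e^\xi\mu^2/2$.

Let $\mathbb P'$ give the counts the rates $s\nu_je^{-\theta w_j}$, and let $S$ be the score. Changing measure,

$$p_s=e^{-sI}\,\mathbb E'\big[e^{\theta S};\ \text{mistake}\big]\le e^{-sI}.$$

Under $\mathbb P'$, the score has mean zero and variance $s\psi''(\theta)\in[t/2,2]$. By Berry–Esseen, the probability of any interval differs from its Gaussian value by at most $8\sqrt{2/(t\ell)}\le8\sqrt{2/t}\,c_0/\mu$. Every interval of length $1/\theta$ thus has probability at most $C/\mu$, and the expectation above is at most $\sum_{k\ge0}e^{-k}C/\mu$.

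Since $1/(2\mu)\le1/\theta\le2$, the Gaussian probability of $(-1/\theta,0)$ is at least $c_1/\mu$, with $c_1$ depending only on $\delta$. For $c_0$ small enough, its $\mathbb P'$-probability is at least $c_1/(2\mu)$. The expectation is then at least $c_1/(2e\mu)$. ∎

*Proof of Theorem 1.* Take $c=tc_0^2/4$. If $\ell<\ell_0$, or if $\ell\ge\ell_0$ and $\mu\le1$, both sides are of constant order. If $\mu\ge c_0\sqrt\ell$, then $p_1$ and $\varphi(p_t)\le p_t$ are both at most $e^{-c\ell}$. In the remaining case, Lemma 6(ii) gives $1+\log(1/p_t)\asymp\mu^2$, so

$$\varphi(p_t)\asymp e^{-I}\mu^{-1/t}\mu^{\delta/t}=e^{-I}/\mu\asymp p_1.\qquad∎$$

### A.2 The Generalization Bound

Theorem 2(a) follows from Theorem 1, (3) and the properties of $\varphi$. For the other parts, define

$$f_w(x,\tau)=\mathbb P[h_w(\tilde x)\ne y^*_\tau\mid x,\tau],\qquad\omega=2\,\mathbb I\{y=y^*_\tau\}-1,$$

and let $P$ and $P_n$ denote population and sample averages over $(x,y,\tau)$. The dropout loss of an example is $\mathbb I\{y\ne y^*_\tau\}+\omega f_w$. Hence $\hat w$ minimizes $P_n(\omega f_w)$, and

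$$P(\omega f_w)=\tilde\Delta(w),\qquad Pf_w\le\tilde\Delta(w)/(2\alpha).$$

For dyadic $u\le1$, let $\mathcal W_u=\{w\in\mathcal W:u/2<\tilde\Delta(w)\le u\}$. Call the level $u$ *resolved* if $P_n(\omega f_w)\ge u/4$ for all $w\in\mathcal W_u$. If every level $u\ge u_n$ is resolved, the optimality of $\hat w$ gives

$$\tilde\Delta(\hat w)\le u_n+4\inf_{\mathcal W}P_nf_w,\qquad\text{where}\quad\mathbb E\inf_{\mathcal W}P_nf_w\le A/(2\alpha).\tag{6}$$

The task is thus to find out which levels are resolved.

**Lemma 7.** *Let $g_w=\min\{f_w,B\}$ for some $B>0$, and suppose $Pg_w\le M$ for all $w\in\mathcal V\subset\mathbb R^d$. For $\rho\in(0,1/2]$ and $H=d\log(1/\rho)$,*

$$\mathbb E\sup_{\mathcal V}|(P_n-P)(\omega g_w)|\le C\Big(\rho+\sqrt{BMH/n}+BH/n\Big).$$

*Proof.* Given the sample, let $\tilde P_n$ be the law of a thinning of a uniformly chosen training document. Then $P_n|g_w-g_{w'}|\le\tilde P_n[h_w\ne h_{w'}]$. By [18], under any probability measure, a class of VC dimension at most $d$ has $L_1$ packing number at most $e(d+1)(2e/\rho)^d$ at scale $\rho$. So $\{g_w:w\in\mathcal V\}$ contains a $\rho$-net in $L_1(P_n)$ of size at most $e^{CH}$.

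Let $\mathcal R$ be the expected supremum of the absolute Rademacher averages of the $g_w$. It is unchanged when $g_w$ is multiplied by $\omega$. The maximal inequality for finitely many sub-Gaussian variables, the bound $g_w^2\le Bg_w$, Jensen's inequality and symmetrization give

$$\mathcal R\le\rho+C\sqrt{(BH/n)\,\mathbb E\sup_{\mathcal V} P_ng_w}\le\rho+C\sqrt{(BH/n)(M+2\mathcal R)}.$$

Solve for $\mathcal R$. By symmetrization, the quantity in the lemma is at most $2\mathcal R$. ∎

*Proof of Theorem 2(b).* Apply Lemma 7 to $\mathcal W_u$ with $B=1$, $M=u/(2\alpha)$ and $\rho=d/n$. By Markov's inequality, a level $u\ge dL/n$ is unresolved with probability at most $C\sqrt{dL/(nu)}$. Summing over dyadic levels, for $u_n\ge dL/n$,

$$\mathbb P[\text{some level }u\ge u_n\text{ is unresolved}]\le C\sqrt{dL/(nu_n)}.\tag{7}$$

Together with (6), this gives $\tilde\Delta(\hat w)=O_P(dL/n+A)$. Now apply part (a). ∎

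To resolve levels below $d/n$, we show that $f_w$ is far from being an indicator function. Define

$$\mathcal K_\tau=\Big\{v:\sum_j\lambda_j^{(\tau)}v_j^2\le1,\ \|v\|_\infty\le\ell^{-1/2}\Big\},\qquad N_\tau(x)=\sup_{v\in\mathcal K_\tau}v\cdot(x-\lambda^{(\tau)}).$$

**Lemma 8.** *Let $\ell/L\to\infty$, and fix $q>1$ and $r'>0$. Uniformly over $z\in[1,1/t]$ and over $w\in\mathcal W$ with $\tilde\Delta(w)\le e^{-tz^2L}$,*

$$\log Pf_w^q\le-\frac{qtz^2}{\delta+qt}L+o(L),\tag{8}$$

$$\log f_w(x,\tau)\le-\frac t\delta(z-r')_+^2L+o(L)\quad\text{whenever }N_\tau(x)\le r'\sqrt{2L}.\tag{9}$$

*Proof.* Fix a topic. By (3), $\tilde\varepsilon_\tau\le Ce^{-tz^2L}\to0$, so $\mu>1$ by Lemma 6(i). If $\mu\le z\sqrt{2L}$, then $\mu=o(\sqrt\ell)$, and Lemma 6(ii) gives $\tilde\varepsilon_\tau\ge e^{-t\mu^2/2-o(L)}$. In all cases, therefore, $\mu\ge(z-o(1))\sqrt{2L}$.

For $0\le\theta=O(\sqrt L)$,

$$f_w(x,\tau)\le\mathbb E[e^{-\theta w\cdot\tilde x}\mid x]=e^{v\cdot x},\qquad v_j=\log(\delta+te^{-\theta w_j}).$$

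Since $\theta\|w\|_\infty\to0$, we have $v_j=-t\theta w_j+\frac12t\delta\theta^2w_j^2(1+o(1))$ uniformly in $j$. It follows that

$$v\in(1+o(1))\,t\theta\,\mathcal K_\tau,\qquad v\cdot\nu\le-t\theta z\sqrt{2L}+\tfrac12t\delta\theta^2+o(L).$$

Applying (5) to $qv$ gives

$$\log\mathbb E[f_w^q\mid\tau]\le-qt\theta z\sqrt{2L}+\tfrac12qt(\delta+qt)\theta^2+o(L).$$

The choice $\theta=z\sqrt{2L}/(\delta+qt)$ proves (8). If $N_\tau(x)\le r'\sqrt{2L}$, then

$$v\cdot x\le-t\theta(z-r')\sqrt{2L}+\tfrac12t\delta\theta^2+o(L),$$

and the choice $\theta=(z-r')_+\sqrt{2L}/\delta$ proves (9). ∎

**Lemma 9.** *Let $\ell/L\to\infty$. Fix $z_0\in[1,1/t)$ and $0<\zeta<1-t^2z_0^2$, and set $B_u=ue^{(1-\zeta)L}$. With probability tending to one,*

$$P_n\big(\omega\min\{f_w,B_u\}\big)\ge u/4$$

*for all dyadic $u=e^{-tz^2L}$ with $z\in[1,z_0]$ and all $w\in\mathcal W_u$.*

*Proof.* By (8),

$$\frac{P(f_w-B_u)_+}{u}\le\frac{B_u^{1-q}Pf_w^q}{u}\le\exp\Big\{-(q-1)L\Big(1-\zeta-\frac{qt^2z^2}{\delta+qt}\Big)+o(L)\Big\}.$$

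For a fixed $q$ close enough to 1, this tends to zero uniformly in $z\le z_0$. So eventually $P(\omega\min\{f_w,B_u\})\ge3u/8$ on $\mathcal W_u$.

Now apply Lemma 7 with $B=B_u$, $M=u/(2\alpha)$ and $\rho=ue^{-L}$. Here $H\le CdL$, so $B_uH/n\le CuLe^{-\zeta L}$. A deviation larger than $u/8$ therefore has probability at most $C\sqrt Le^{-\zeta L/2}$. There are only $O(L)$ levels. ∎

The next lemma will show that the truncation is inactive on the sample. It needs no lower bound on individual word rates.

**Lemma 10.** *Let $\ell/L\to\infty$, $d/(2\log n)\to\beta<\infty$ and $r'>r(\beta)$. With probability tending to one, every training example has $N_\tau(x)\le r'\sqrt{2L}$.*

*Proof.* Put $R=r'\sqrt{2L}$ and $\xi=R/\sqrt\ell\to0$, and note that $L\sim\log n$. For a scalar $X\sim\mathrm{Poisson}(b)$, define

$$D(X)=\max_{|v|\le\xi}\{v(X-b)-bv^2/2\}.$$

If $b=0$, then $D=0$. Otherwise the maximizer is $(X-b)/b$ clipped to $[-\xi,\xi]$, and it satisfies $bv^2/2\le D(X)$.

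Given $h>0$, let $k$ be the least integer above $b$ with $D(k)\ge h$, and let $v$ be its maximizer. By (5),

$$\mathbb P[X\ge k]\le\exp\{-D(k)+(e^\xi-1)bv^2/2\}\le e^{-(2-e^\xi)h}.$$

The lower tail is treated in the same way, so $\mathbb P[D\ge h]\le2e^{-(2-e^\xi)h}$. For fixed $s\in(0,1)$, the variables $e^{sD}$ are thus uniformly integrable over all $b$ and all small $\xi$.

Along a sequence with $b\to\infty$, we have $D\le(X-b)^2/(2b)$, which converges in law to $\chi_1^2/2$. Along a sequence with $b$ bounded, $D\le\xi|X-b|\to0$ in probability. Passing to subsequences shows that

$$\sup_b\mathbb Ee^{sD}\le(1+o(1))(1-s)^{-1/2}.$$

Suppose that $v\cdot(x-\nu)>R$ for some $v\in\mathcal K_\tau$. Using $Rv_j$ in the maximum that defines $D_j$, the variable for the $j$th count, gives $\sum_jD_j>R^2/2$. By independence,

$$\mathbb P[N_\tau(x)>R\mid\tau]\le n^{-sr'^2-\beta\log(1-s)+o(1)}.$$

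If $\beta>0$, take $s=1-\beta/r'^2$; the exponent tends to $-J_\beta(r')<-1$. If $\beta=0$, take any $s\in(1/r'^2,1)$. A union bound over the sample finishes the proof. ∎

*Proof of Theorem 2(c).* If $\beta\ge\beta_c$, the claim follows from part (b), because $e^{-c\ell}$ is smaller than every power of $d/n$. Let $\beta<\beta_c$, and define

$$Q_r(z)=1+\frac t\delta(z-r)_+^2-tz^2.$$

Since $r^2<1/t$, this is positive on $[0,r]$. For $z\ge r$,

$$\delta Q_r(z)=(tz-r)^2-\delta(r^2-1).\tag{10}$$

The vertex of this parabola is at $r/t>r$. So the first positive zero of $Q_r$ is $\sqrt\gamma$, and $r<\sqrt\gamma\le1/t$.

Fix $z_0\in[1,\sqrt\gamma)$. By continuity, there are $r'>r$ and $\zeta\in(0,1-t^2z_0^2)$ with $Q_{r'}\ge2\zeta$ on $[1,z_0]$. On the event of Lemma 10, (9) gives

$$f_w/B_u\le\exp\{-(Q_{r'}(z)-\zeta)L+o(L)\}\le1$$

at every training example, for every level in Lemma 9 and every $w\in\mathcal W_u$. Those levels are therefore resolved with probability tending to one. By (7), so are all levels above $e^{-tL}$.

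Now (6) gives $\tilde\Delta(\hat w)=O_P(e^{-tz_0^2L}+A)$. Apply part (a), with $z_0^2>\gamma-\epsilon$. ∎

*Proof of Corollary 3.* Here $\ell=\lambda/\kappa$ and $A=O(\lambda^{-1/2})$, so $\varphi(A)+e^{-c\ell}=\widetilde O(\lambda^{-1/(2t)})$. The first bound in (2) is then Theorem 2(a). For the second, use Theorem 2(c) along the indices with $\lambda\ge L^2$. Along the other indices use Theorem 2(b), noting that $\varphi(dL/n)=o(\lambda^{-1/(2t)})$ there. ∎

### A.3 The Lower Bound

Consider $\mathcal M(d,\Lambda)$ and put $a=\sqrt{t/\delta}$. Split the training examples of topic 1 into the set $\mathcal B$ with label 0 and the set $\mathcal C$ with label 1. Then $|\mathcal B|=(1/8+o_P(1))n$. Attach independent standard Gaussian vectors $Z_i\in\mathbb R^d$ to the examples in $\mathcal B\cup\mathcal C$, and define

$$U=\{u:\|u\|_2=1,\ u\cdot\mathbf 1=0,\ u_1\le0\},\qquad G(m)=\max_{u\in U}\sum_{i\in\mathcal B}\Phi\big(-a(m+u\cdot Z_i)\big).$$

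Thus $G(m)$ is the largest gain available from mislabeled documents at margin $m$, and it is nonincreasing in $m$. For a given $m$, let $u^*$ be a maximizer chosen measurably from $(Z_i)_{i\in\mathcal B}$. Its cost on the correctly labeled documents is

$$Y=\sum_{i\in\mathcal C}\Phi\big(-a(m+u^*\cdot Z_i)\big).$$

Given $\mathcal B$, $\mathcal C$ and $u^*$, the variables $u^*\cdot Z_i$ for $i\in\mathcal C$ are independent standard Gaussians. Since $a^2/(1+a^2)=t$, for $m>0$ we get

$$\mathbb EY\le n\Phi(-\sqrt t\,m)\le ne^{-tm^2/2}.\tag{11}$$

**Lemma 11.** *For fixed $n$, $d\ge4$ and $m>0$,*

$$\liminf_{\Lambda\to\infty}\mathbb P\big[\text{every ERM has }\Delta\ge\tfrac14\Phi(-m-1)\big]\ \ge\ \mathbb P[G(m)-G(m+1)>Y].$$

*Proof.* Take any sequence $\Lambda\to\infty$. By the central limit theorem and Skorokhod's representation, we may keep topics and labels fixed and assume that each $(x^{(i)}-\lambda^{(\tau_i)})/\sqrt\Lambda$ converges almost surely, with limit $Z_i$ in topic 1.

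For unit $w$, put $m(w)=\sqrt\Lambda\,w\cdot\mathbf 1$. Given a training document of topic 1, its thinned score is a sum of independent terms bounded by 1. It has mean $t\sqrt\Lambda(m(w)+w\cdot Z_i+o(1))$ and variance $t\delta\Lambda(1+o(1))$. The classical and Poisson Berry–Esseen bounds give, uniformly over unit $w$,

$$f_w(x^{(i)},1)=\Phi\big(-a(m(w)+w\cdot Z_i)\big)+o(1),\qquad\varepsilon_1(w)=\Phi(-m(w))+o(1).\tag{12}$$

Work on the event $G(m)-G(m+1)>Y$. Let $w^\Lambda$ be the unit vector proportional to

$$u^*+\Lambda^{-1/4}(e_2-e_1)+m\Lambda^{-1/2}e_2.$$

Then $w^\Lambda\to u^*$ and $m(w^\Lambda)\to m$. On each training document of topic 0, the thinned score has conditional mean at most $-(t-o(1))\Lambda^{3/4}$ and variance $O(\Lambda)$, so the loss tends to zero. Hence $nP_n(\omega f_{w^\Lambda})\to Y-G(m)$.

Suppose that along a subsequence there are unit minimizers $\hat w$ with

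$$\Delta(\hat w)=\tfrac14\varepsilon_1(\hat w)+\tfrac12\varepsilon_0(\hat w)<\tfrac14\Phi(-m-1).$$

Pass to a further subsequence on which $\hat w\to u$ and $m(\hat w)\to m'\in[-\infty,\infty]$. By (12), $m'\ge m+1$.

If $m'=\infty$, the contribution of $\mathcal B$ to the objective tends to zero. If $m'<\infty$, then $u\cdot\mathbf 1=0$. Also $u_1\le0$, since otherwise $\varepsilon_0(\hat w)\to1$; so $u\in U$. Examples outside $\mathcal B$ contribute nonnegative terms, so in both cases

$$\liminf nP_n(\omega f_{\hat w})\ge-G(m+1)>Y-G(m).$$

This contradicts the optimality of $\hat w$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 4.* Take $m=z\sqrt{2L}$, so that $\frac14\Phi(-m-1)=(d/n)^{z^2+o(1)}$. By Lemma 11, it suffices to find a fixed $z$ with $z^2<\gamma+\epsilon$, and a vocabulary of at most $d$ words, for which

$$\mathbb P[G(m)-G(m+1)>Y]\to1.\tag{13}$$

Let $\Pi$ be the orthogonal projection onto $V=\{v:v\cdot\mathbf 1=0,\ v_1=0\}$, which has codimension two. Put $R=\max_{\mathcal B}\|\Pi Z_i\|_2$. Unit vectors of $V$ belong to $U$, so $G(m)\ge\Phi(-a(m-R))$. Shifting the variable in the Gaussian integral gives

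$$\Phi(-x-h)\le e^{-xh-h^2/2}\,\Phi(-x)\qquad(x,h\ge0).\tag{14}$$

In particular, $G(m+1)\le e^{-a^2/2}G(m)$ whenever $m\ge\max_i\|Z_i\|_2$. If this condition holds with probability tending to one, then (13) follows from $Y=o_P(G(m))$. Cases 1 and 2 use this route, and in both of them $L\sim\log n$.

*Case 1: $0<\beta<\beta_c$.* Use all $d$ words. For fixed $\rho>\sqrt\beta$, Cramér's theorem gives $\mathbb P[\chi_d^2\ge2\rho^2\log n]=n^{-J_\beta(\rho)+o(1)}$, and the same holds with $d-2$ degrees of freedom. Thus $R$ and $\max_i\|Z_i\|_2$ are both $(r+o_P(1))\sqrt{2\log n}$.

Since $r>1$, (10) shows that $Q_r(z)<0$ for $z$ slightly above $\sqrt\gamma$. Such $z$ exceed $r$, so $m\ge\max_i\|Z_i\|_2$ with probability tending to one. By (11),

$$Y/G(m)\le n^{1-tz^2+(t/\delta)(z-r)^2+o_P(1)}=n^{Q_r(z)+o_P(1)}=o_P(1).$$

*Case 2: $\beta=0$.* Use four words and any $z>1/t$. Then $\max_i\|Z_i\|_2=(1+o_P(1))\sqrt{2\log n}$, which is below $m$ with probability tending to one. Let $R_0^2=2\log n-\frac12\log\log n$, so that $ne^{-R_0^2/2}=(\log n)^{1/4}$.

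We have $\mathbb P[\|\Pi Z_i\|_2\ge R_0]=e^{-R_0^2/2}$ and $n\Phi(-R_0)\to0$. So with probability tending to one, $R\ge R_0$, while $W_i:=-u^*\cdot Z_i\le R_0$ for all $i\in\mathcal C$. On this event, (14) gives

$$\frac{Y}{G(m)}\le\sum_{i\in\mathcal C}e^{-\theta(R_0-W_i)}\,\mathbb I\{W_i\le R_0\},\qquad\theta=a^2(m-R_0).$$

Here $\theta-R_0=(tm-R_0)/\delta$ is positive and of order $\sqrt{\log n}$. The Gaussian density satisfies $\Phi'(x)\le\Phi'(R_0)e^{R_0(R_0-x)}$. The sum therefore has expectation at most $n\Phi'(R_0)/(\theta-R_0)=O((\log n)^{-1/4})$.

*Case 3: $d\ge\log^7n$.* Use all $d$ words and any $z>t^{-1/2}$. Now $m$ is of order $\sqrt{\log n}$. Let $k=\lfloor d/\log^6n\rfloor\to\infty$. By (11) and $L\ge\epsilon_0\log n$, we have $\mathbb EY\le de^{-(tz^2-1)L}=o(k)$. It is thus enough to prove that $G(m)-G(m+1)\ge k/4-1$ with probability tending to one.

Divide $\mathcal B$ into blocks $S$ of size $k$, leaving fewer than $k$ indices over, and set

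$$v_S=-\frac{4m}{d-2}\sum_{j\in S}\Pi Z_j\in V.$$

With probability tending to one, the following hold for all blocks at once:

1. $\|v_S\|_2\le\log^{-2}n$;
2. $v_S\cdot Z_i\le1/4$ for $i\in\mathcal B\setminus S$;
3. $v_S\cdot Z_i\le-3m$ for $i\in S$;
4. $\sum_{i\in\mathcal B}(u\cdot Z_i)^2\le9n$ for all unit $u$.

Indeed, chi-square concentration gives $\|v_S\|_2\le8m\sqrt{k/(d-2)}=O(\log^{-5/2}n)$, the same bound for each $v_{S\setminus\{i\}}$, and $\|\Pi Z_i\|_2^2\ge0.9(d-2)$. Each of these fails with probability at most $e^{-cd}$, which proves item 1. Item 2 follows from the independence of $v_S$ and $Z_i$, the Gaussian tail bound $e^{-(\log n)^4/32}$, and a union bound over at most $n^2$ pairs. Item 3 follows in the same way from

$$v_S\cdot Z_i=v_{S\setminus\{i\}}\cdot Z_i-4m\|\Pi Z_i\|_2^2/(d-2).$$

Item 4 holds because an $n\times d$ standard Gaussian matrix has operator norm at most $2\sqrt n+\sqrt d$ with probability at least $1-2e^{-n/2}$ [19].

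Let $u$ attain $G(m+1)$. By item 4, at most $36n/m^2=o(n)$ indices of $\mathcal B$ have $|u\cdot Z_i|>m/2$. So some block $S$ contains at least $k/2$ indices with $|u\cdot Z_i|\le m/2$. Put $u'=(u+v_S)/\|u+v_S\|_2\in U$, and compare

$$T_i=\Phi\big(-a(m+1+u\cdot Z_i)\big)\quad\text{with}\quad T_i'=\Phi\big(-a(m+u'\cdot Z_i)\big).$$

For large $n$, items 1–3 give the following for every $i\in\mathcal B$.

- If $|u\cdot Z_i|\le\log n$, then $u'\cdot Z_i\le u\cdot Z_i+1$, so $T_i'\ge T_i$.
- If $u\cdot Z_i>\log n$, then $T_i\le1/n$.
- If $u\cdot Z_i<-\log n$, then $T_i'\ge1-1/n$.

Thus $T_i'\ge T_i-1/n$ always. At the selected indices of $S$, we have $T_i\le\Phi(-am/2)$, while item 3 gives $u'\cdot Z_i\le-2m$ and hence $T_i'\ge\Phi(am)$. So $T_i'-T_i\ge1/2$ at these indices. Summing over $\mathcal B$ gives $G(m)-G(m+1)\ge k/4-1$.

*Case 4: $\beta\ge\beta_c$ and $d<\log^7n$.* Again $L\sim\log n$. By continuity, choose $\beta'\in(0,\beta_c)$ with $\gamma(\beta')<1/t+\epsilon$, and apply Case 1 with $\lfloor2\beta'\log n\rfloor$ words. A sequence with $\beta=\infty$ splits into indices covered by Case 3 and indices covered by Case 4. ∎

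### A.4 Topics That Determine the Label

Here $\omega\equiv1$, and we may take $\alpha=1/2$.

*Proof of Theorem 5(a).* Truncation can only decrease $P_nf_w$. For any $z_0\in[1,1/t)$, Lemma 9 and (7) therefore show that all levels above $e^{-tz_0^2L}$ are resolved with probability tending to one. Apply (6) and Theorem 2(a), with $z_0^2>1/t^2-\epsilon$. ∎

For part (b), we show that a small loss on typical documents already forces a large margin.

**Lemma 12.** *For each $\epsilon\in(0,1)$, there are $\zeta,c,C>0$ with the following property. If $w$ is $\ell$-balanced for $\tau$, $B\in(0,1]$ and $\mathbb P[f_w>B\mid\tau]\le\zeta$, then*

$$\varepsilon_\tau(w)\le C\big(B^{(1-\epsilon)\delta/t}+e^{-c\ell}\big).$$

*Proof.* Let $\zeta<\delta/20$. Below, $O(\zeta)$ hides constants that depend only on $\delta$. By enlarging $C$ and using Lemma 6(iii), we may assume that $\ell\ge2/(t\zeta^3)$ and $\mu\le\zeta\sqrt\ell$. Then $\theta=\mu_++\sqrt{2/(t\zeta)}$ satisfies $\theta\|w\|_\infty\le2\zeta$.

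Condition on $\tau$. Let $\mathbb P'$ make the kept and deleted counts independent Poisson variables with means

$$t\nu_j(1-\theta w_j)\qquad\text{and}\qquad\nu_j(\delta+t\theta w_j).$$

Their sum $x$ has the same law as under $\mathbb P$. The thinned score now has mean $t(\mu-\theta)\le-\sqrt{2t/\zeta}$ and variance at most $2t$. By Chebyshev's inequality, the event $F=\{w\cdot\tilde x<0,\ f_w(x,\tau)\le B\}$ has $\mathbb P'[F]\ge1-2\zeta$. By the definition of $f_w$, it has $\mathbb P[F]\le B$.

The relative entropy of $\mathrm{Poisson}(b(1+h))$ with respect to $\mathrm{Poisson}(b)$ is $b\{(1+h)\log(1+h)-h\}=\frac12bh^2(1+O(|h|))$. Summing over all counts,

$$\mathrm{KL}(\mathbb P'\|\mathbb P)=(1+O(\zeta))\,\frac{\theta^2}2\Big(t+\frac{t^2}\delta\Big)=(1+O(\zeta))\frac{t\theta^2}{2\delta}.$$

The data processing inequality gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'[F]\log(1/\mathbb P[F])-\log2$. Since $\theta^2\le(1+\zeta)\mu_+^2+C_\zeta$, we obtain

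$$\mu_+^2/2\ge(1-O(\zeta))\,(\delta/t)\log(1/B)-C'_\zeta.$$

Finally, (5) with $v=-\mu_+w$ gives $\varepsilon_\tau\le\exp\{-(2-e^\zeta)\mu_+^2/2\}$. Choose $\zeta$ small in terms of $\epsilon$ and $\delta$. ∎

*Proof of Theorem 5(b).* Take $\zeta$ from Lemma 12 and put $\zeta'=\zeta p_{\min}/2$. For $K\ge1$, let $B=KA+e^{-c_1n/d}$ and $g_w=\min\{f_w,B\}$. We show that

$$\Delta(\hat w)\le C\big(B^{(1-\epsilon)\delta/t}+e^{-c\ell}\big)$$

with probability at least $1-1/(K\zeta')-o(1)$, which proves the claim. The inequality is trivial if $B>1$, so assume $B\le1$.

Apply Lemma 7 with $M=B$ and $\rho=c_2B$, so that $H/n\le c_1+o(1)$. For small constants $c_1,c_2$, independent of $K$, we eventually have $\mathbb E\sup_{\mathcal W}|(P_n-P)g_w|\le\zeta'B/2$. By the bounded differences inequality, this supremum is at most $\zeta'B$ with probability tending to one.

Also $\mathbb EP_nf_{\hat w}\le A$, so $P_nf_{\hat w}\le\zeta'B$ with probability at least $1-1/(K\zeta')$. On these two events, $Pg_{\hat w}\le\zeta p_{\min}B$. For every topic, a fresh document from that topic then has $f_{\hat w}>B$ with probability at most $\zeta$. Lemma 12 and (3) finish the proof. ∎
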